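# How Well Can Mean Field Control Approximate Cooperative MARL with Non-Uniform Interaction?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mondal, Aggarwal and Ukkusuri (2022) studied Mean-Field Control (MFC) as an approximation of cooperative Multi-Agent Reinforcement Learning (MARL) in which $N$ agents interact through a doubly stochastic matrix $W$. They stated an $\mathcal O(1/\sqrt N)$ error bound for affine rewards and small discount factors. We show that this bound is false for general $W$, and replace it by a characterization of the worst-case error that needs neither restriction. The error is governed by an explicit deterministic epidemic on $W$. Our upper bound holds for every matrix, initial configuration, Lipschitz reward and discount factor $\gamma\in(0,1)$. Under a mild non-degeneracy condition, we prove a lower bound that matches it for each individual $W$, up to a factor depending only on $\gamma$. On regular networks of degree $K$ with balanced initial states, the error is of order $K^{-1/2}$, $K^{-1/2}\log K$ or $K^{-\alpha/2}$, according as $\gamma$ is below, at or above a critical value. The critical value and the exponent $\alpha<1$ are explicit.

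## 1 Introduction

Large engineered systems often consist of many similar agents that pursue a shared objective. Exact planning is out of reach for such systems, since the number of joint states is exponential in the population size $N$. MFC avoids this cost by optimizing the deterministic evolution of an infinite population. Its usefulness depends on how far the resulting value is from that of the finite system.

When every agent responds to the population average, this gap is $\mathcal O(1/\sqrt N)$, provided the future is discounted strongly enough (Gu et al., 2021). In networked systems, however, each agent responds to its own weighted neighbourhood. Mondal et al. (2022a) described the weights by a doubly stochastic matrix $W$. Their main theorem asserts an error of $\mathcal O([\sqrt{|\mathcal X|}+\sqrt{|\mathcal U|}]/\sqrt N)$ for every such $W$, where $\mathcal X$ and $\mathcal U$ are the state and action spaces. It assumes an affine reward and $\gamma S_P<1$, where $S_P$ is a Lipschitz constant of the mean-field dynamics. Non-affine rewards were left as an open problem.

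In this article, we ask how large the error can be on a given network. We determine the answer up to a factor that depends only on $\gamma$.

### 1.1 Contributions

We first show that the theorem of Mondal et al. (2022a) fails as stated (Example 1). Its proof treats a different model, in which only the reward is non-uniform. Our framework contains both models.

Our main result, Theorem 1, gives matching upper and lower bounds on the worst-case error. It allows all bounded Lipschitz rewards and all $\gamma\in(0,1)$. The ratio of the two bounds is bounded independently of $N$, $W$, the initial states, $|\mathcal X|$, $|\mathcal U|$ and the Lipschitz constants.

Two consequences follow. First, $\gamma S_P=1$ is the exact threshold for the square-root rate, even under uniform interaction, and we obtain the exact rates at and beyond it (Corollary 1). Second, we obtain a necessary and sufficient condition for the error to vanish along a sequence of networks (Corollary 2).

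The main technical ingredient is Lemma 4. It shows that a suitably seeded stochastic epidemic achieves a constant fraction of the discounted size predicted by its deterministic recursion, on every network.

### 1.2 Related Works

**Uniform Interaction:** Gu et al. (2021) proved the square-root rate under a smallness condition on $\gamma$, and Mondal et al. (2022b) treated several classes of agents. Motte and Pham (2022) allowed every discount factor and obtained an upper bound whose exponent, like our $\alpha$, is a ratio of logarithms. For mean-field games, Yardim et al. (2024) constructed an example with an $\Omega(N^{-\log_2(1/\gamma)})$ equilibrium gap. Our lower bound uses their idea of amplifying sampling noise through unstable dynamics. Our construction attains the largest amplification that the Lipschitz constants permit, and does so on every network.

**Non-Exchangeable Control:** Mekkaoui and Pham (2026) extended the upper bound of Motte and Pham to labelled agents whose coefficients converge to a limit that is Lipschitz in the label. Those two papers allow common noise and richer controls, which we do not treat. Fabian et al. (2025) use local weak limits to study sparse graphs. We keep the classical MFC problem and assume no limiting structure for $W$.

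**Markov Processes on Networks:** Sridhar and Kar (2021) and Horváth and Keliger (2022) bounded finite-horizon mean-field errors through the Frobenius norm of the interaction matrix. The former also emphasized the role of the initial configuration. The closest network-wise lower bounds we know are those of Keliger and Ráth (2024). For uncontrolled pair interactions and a network-aware approximation, they obtain errors of the order of the inverse degree, with susceptible–infected epidemics as extremal examples. Their constants grow exponentially in time, whereas beyond the threshold our error is determined at times that diverge with the degree. Lacker et al. (2024) control non-exchangeable diffusions through a related percolation process.

**Proof Techniques:** We use the classical coupling with independent particles (Sznitman, 1991), functions with diminishing returns (see Bian et al., 2017), and a simple form of the correlation gap (Agrawal et al., 2012). Our measure of sampling noise is a variant of the $\ell_1$–$\ell_2$ interpolation norm used by Montgomery-Smith (1990). Deleting a vertex to decouple it from its neighbours is the cavity idea, applied to epidemics by Karrer and Newman (2010). We prove the versions that we need.

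## 2 Cooperative MARL with Non-Uniform Interaction

Let $\mathcal X$ and $\mathcal U$ be finite sets. Agent $i\in[N]$ has state $x_t^i$ and action $u_t^i$ at time $t\ge0$. The initial configuration $\boldsymbol x_0$ is deterministic, with empirical distribution $\mu_0$. For a doubly stochastic matrix $\Gamma$, put

$$\mu_t^{i,\Gamma}=\sum_j\Gamma(i,j)\,\delta_{x_t^j},\qquad \nu_t^{i,\Gamma}=\sum_j\Gamma(i,j)\,\delta_{u_t^j}.$$

We use two doubly stochastic matrices: $W$ for the dynamics and $V$ for the reward. Under a policy sequence $\boldsymbol\pi=(\pi_t)_{t\geq0}$,

$$u_t^i\sim\pi_t(x_t^i,\mu_t^{i,W}),\qquad x_{t+1}^i\sim P(x_t^i,u_t^i,\mu_t^{i,W},\nu_t^{i,W}).$$

At each stage, the draws of different agents are conditionally independent given the past. For $\gamma\in(0,1)$, the value is

$$v_{\rm MARL}(\boldsymbol x_0,\boldsymbol\pi)=\frac1N\sum_{i=1}^N\sum_{t\ge0}\gamma^t\,\mathbb E\,r(x_t^i,u_t^i,\mu_t^{i,V},\nu_t^{i,V}).$$

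The model stated by Mondal et al. (2022a) is the case $V=W$. We call $W$ *uniform* if all its entries equal $1/N$.

We write $d(\mu,\mu')=\frac12|\mu-\mu'|_1$ and $\langle z\rangle=\frac1N\sum_i z(i)$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. Inequalities, products and other scalar operations act on vectors coordinatewise.

## 3 Mean-Field Control

The mean-field flow starts at $\mu_0$ and is defined by

$$\nu_t=\sum_x\mu_t(x)\,\pi_t(x,\mu_t),\qquad \mu_{t+1}=\sum_{x,u}\mu_t(x)\,\pi_t(x,\mu_t)(u)\,P(x,u,\mu_t,\nu_t).$$

Its value is

$$v_{\rm MF}(\mu_0,\boldsymbol\pi)=\sum_{t\ge0}\gamma^t\sum_{x,u}\mu_t(x)\,\pi_t(x,\mu_t)(u)\,r(x,u,\mu_t,\nu_t).$$

Neither $W$ nor $V$ appears in this problem.

## 4 The Error of MFC as an Approximation to Non-Uniform MARL

The following inequalities are assumed for all values of their arguments.

**Assumption 1.** $d\big(P(x,u,\mu,\nu),P(x,u,\mu',\nu')\big)\le L_P\,[d(\mu,\mu')+d(\nu,\nu')]$.

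**Assumption 2.** For constants $0\le L_R\le M_R$, we have $|r|\le M_R$ and

$$|r(x,u,\mu,\nu)-r(x,u,\mu',\nu')|\le L_R\,[\,|\mu-\mu'|_1+|\nu-\nu'|_1].$$

**Assumption 3.** $d\big(\pi_t(x,\mu),\pi_t(x,\mu')\big)\le L_Q\,d(\mu,\mu')$ for every $t$.

Assumptions 1 and 3 are those of Mondal et al. (2022a). Assumption 2 covers every bounded Lipschitz reward, since $M_R$ can be enlarged. In particular, it covers their *affine* rewards $r=\boldsymbol c_1^T\mu+\boldsymbol c_2^T\nu+f(x,u)$. We keep their constant

$$S_P=(1+L_Q)+L_P(2+L_Q).$$

The next example shows that a vanishing bound must depend on the network.

**Example 1.** Let $N$ be even, and let $V=W$ be the cyclic shift, $W(i,i+1)=1$. Take $\mathcal X=\{0,1\}$, a single action, $r=x$, and $P(x,u,\mu,\nu)(1)=x\mu(1)$. We may take $L_P=1$ and $L_Q=\gamma=1/4$, so that $\gamma S_P=7/8$.

Let the initial states alternate around the cycle. Then all agents are in state $0$ from time $1$ onwards, so $v_{\rm MARL}=1/2$. On the other hand, $\mu_1(1)=1/4$, so $v_{\rm MF}\ge1/2+1/16$ for every even $N$. This contradicts Theorem 1 of Mondal et al. (2022a).

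The difficulty lies in the proofs of their approximation lemmas. There, the conditional laws of $u_t^i$ and $x_{t+1}^i$ are evaluated at the population averages in place of the weighted ones. Their argument therefore applies to uniform $W$ and arbitrary $V$.

We now define the quantities that govern the error. For a doubly stochastic $\Gamma$, let

$$b^\Gamma(i)=d(\mu_0^{i,\Gamma},\mu_0),\qquad \sigma_k^\Gamma(i)=\min_{A\subseteq[N]}\Big\{\sum_{j\in A}\Gamma(i,j)+\Big(k\sum_{j\notin A}\Gamma(i,j)^2\Big)^{1/2}\Big\}.$$

The first is the initial imbalance seen by agent $i$. The second is its sampling noise on an alphabet of size $k$. If $\rho^\Gamma(i)$ is the Euclidean norm of row $i$, the definition gives

$$\rho^\Gamma\le\sigma_k^\Gamma\le1\wedge\sqrt k\,\rho^\Gamma,\qquad \sigma_k^\Gamma\le\sigma_l^\Gamma\le\sqrt{l/k}\,\sigma_k^\Gamma\quad(1\le k\le l).\tag{1}$$

Set $a_X^\Gamma=b^\Gamma+\sigma^\Gamma_{|\mathcal X|}$ and $a_U^\Gamma=b^\Gamma+\sigma^\Gamma_{|\mathcal U|}$, and define

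$$\varepsilon=1\wedge\big[L_Qa_X^W+L_P(a_X^W+a_U^W)\big],\qquad \Delta=\langle a_X^V+a_U^V\rangle.$$

The vector $\varepsilon$ measures the error created in one time step. To describe how it spreads, write $p\oplus q=1-(1-p)_+(1-q)_+$ for $p,q\ge0$, and let

$$H_Q(z)=z\oplus L_QWz,\qquad H_P(z,y)=y\oplus L_PW(z+y),\qquad F(z)=H_P(z,H_Q(z)).$$

Thus $F$ is one round of a deterministic epidemic, transmitted first through the policy and then through the transition function. With $F^t$ denoting the $t$-fold iterate, the discounted size of this epidemic is

$$\Phi=\sum_{t\ge0}\gamma^t\langle F^t(\varepsilon)\rangle.$$

Fix $W,V,\boldsymbol x_0,\mathcal X,\mathcal U,\gamma$ and the four constants in the assumptions. Let $\mathcal E$ be the supremum of $|v_{\rm MARL}-v_{\rm MF}|$ over all $(P,r,\boldsymbol\pi)$ satisfying Assumptions 1–3. Let $\mathcal E_{\rm aff}$ be the same supremum restricted to affine rewards.

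**Theorem 1.** *(a) For every choice of these data,*

$$\mathcal E_{\rm aff}\le\frac{8M_R\Phi}{\gamma(1-\gamma)},\qquad \mathcal E\le\frac{24M_R\Phi}{\gamma(1-\gamma)}+\frac{2L_R\Delta}{1-\gamma}.$$

*(b) Suppose that $|\mathcal X|\ge3$, $|\mathcal U|\ge2$, and some state is unoccupied at time $0$. Then, for an absolute constant $c>0$,*

$$\mathcal E_{\rm aff}\ge c\gamma^2(1-\gamma)^4M_R\Phi,\qquad \mathcal E\ge c\gamma^2(1-\gamma)^4(M_R\Phi+L_R\Delta).$$

*The lower bounds are achieved by stationary policies.*

Under the conditions of (b), we therefore have $\mathcal E_{\rm aff}=\Theta(M_R\Phi)$ and $\mathcal E=\Theta(M_R\Phi+L_R\Delta)$, with constants depending only on $\gamma$. An affine reward removes the term $L_R\Delta$, and with it all dependence on $V$. It does not reduce the order of the error created by the dynamics.

The next result turns $\Phi$ into explicit rates.

**Corollary 1.** *Let $\psi(e)=\sum_{t\ge0}\gamma^t(1\wedge S_P^te)$. Then*

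$$\langle\varepsilon\rangle\vee\tfrac12\psi\big(\min_i\varepsilon(i)\big)\le\Phi\le\psi(\langle\varepsilon\rangle).\tag{2}$$

*Suppose further that $L_P+L_Q>0$, that $b^W=0$, and that each row of $W$ has $K\ge|\mathcal X|\vee|\mathcal U|$ entries equal to $1/K$. Put*

$$e=1\wedge\frac{(L_P+L_Q)\sqrt{|\mathcal X|}+L_P\sqrt{|\mathcal U|}}{\sqrt K},\qquad \alpha=\frac{\log(1/\gamma)}{\log S_P}.$$

*Then, with constants depending only on $\gamma$ and $S_P$,*

$$\Phi=\begin{cases}\Theta(e),&\gamma S_P<1,\\ \Theta(e\log(2/e)),&\gamma S_P=1,\\ \Theta(e^\alpha),&\gamma S_P>1.\end{cases}\tag{3}$$

*If also $V=W$, then $\Delta=(\sqrt{|\mathcal X|}+\sqrt{|\mathcal U|})/\sqrt K$.*

For uniform $W$, we have $K=N$ and $b^W=0$ for every $\boldsymbol x_0$. The first case of (3) then recovers the rate of Mondal et al. (2022a) in the model that their proof treats. The other two cases show that their condition $\gamma S_P<1$ is necessary for that rate.

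**Corollary 2.** *Fix $\gamma,\mathcal X,\mathcal U$ and the constants, with $M_R>0$ and $L_P+L_Q>0$. Consider a sequence of systems with $V=W$ that satisfy the conditions of Theorem 1(b). Each of the statements $\mathcal E\to0$ and $\mathcal E_{\rm aff}\to0$ is equivalent to*

$$\frac1N\sum_{i,j}W(i,j)^2\to0\quad\text{and}\quad\langle b^W\rangle\to0.$$

Above the threshold, the average one-step error no longer determines the rate. This is why Theorem 1 is stated in terms of $\Phi$.

**Example 2.** Fix the spaces and constants with $\gamma S_P>1$, and start all agents in the same state. Let $\delta$ be small and $N\ge\delta^{-2/\alpha}$, chosen so that the block sizes and counts below are integers.

- In the first network, $\delta N$ agents see only themselves, and the others form one uniform block.
- In the second, the agents form uniform blocks of size $\delta^{-2}$.

Both networks have $\langle\varepsilon\rangle=\Theta(\delta)$. Applying Corollary 1 to each block gives $\Phi=\Theta(\delta)$ for the first and $\Phi=\Theta(\delta^\alpha)$ for the second.

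### 4.1 Proof Outline

*Step 1:* We couple each agent with an independent reference agent driven by the mean-field flow. Lemma 2 shows that disagreements are created at a rate of at most $\varepsilon$.

*Step 2:* The iterates of $F$ have diminishing returns (Lemma 1). Using them as potential functions, we bound the discounted fraction of disagreeing agents by a multiple of $\Phi$ (Lemma 3). This gives part (a).

*Step 3:* We construct models with an absorbing state that the mean-field flow never visits. In the finite system, initial imbalance or sampling noise starts an epidemic of this state.

*Step 4:* Fluctuations and correlations slow this epidemic relative to $F$. Lemma 4 shows that, after discounting, they cost only a constant factor. This gives part (b).

## 5 Solution of Non-Uniform MARL via MFC

Theorem 1 transfers any optimization guarantee for MFC, such as one for a policy gradient method, to the finite system.

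**Theorem 2.** *Let $P$ and $r$ satisfy Assumptions 1 and 2, and let $\Pi$ be a set of policy sequences satisfying Assumption 3. If $\hat{\boldsymbol\pi}\in\Pi$ is $\delta$-optimal for $v_{\rm MF}$ over $\Pi$, then*

$$\sup_{\boldsymbol\pi\in\Pi}v_{\rm MARL}(\boldsymbol x_0,\boldsymbol\pi)-v_{\rm MARL}(\boldsymbol x_0,\hat{\boldsymbol\pi})\le\delta+2\mathcal E.$$

*For affine $r$, one may replace $\mathcal E$ by $\mathcal E_{\rm aff}$. Conversely, under the conditions of Theorem 1(b), there is an instance with affine reward and $\delta=0$ in which the left side is at least $c\gamma^2(1-\gamma)^4M_R\Phi$.*

*Proof.* For every $\boldsymbol\pi\in\Pi$,

$$v_{\rm MARL}(\boldsymbol\pi)\le v_{\rm MF}(\boldsymbol\pi)+\mathcal E\le v_{\rm MF}(\hat{\boldsymbol\pi})+\delta+\mathcal E\le v_{\rm MARL}(\hat{\boldsymbol\pi})+\delta+2\mathcal E.$$

The same chain holds with $\mathcal E_{\rm aff}$ when $r$ is affine.

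For the converse, take the affine instance of Appendix B.4, and let $\Pi$ contain all sequences satisfying Assumption 3. The reward is nonpositive and the constructed policy has $v_{\rm MF}=0$, so that policy is optimal for MFC. Its MARL value is at most $-c\gamma^2(1-\gamma)^4M_R\Phi$. The constant policy $\nu^*$ defined there has MARL value $0$. ∎

## 6 Conclusion

We determined the worst-case error of MFC on each doubly stochastic network, for Lipschitz rewards and every discount factor, up to a factor depending on $\gamma$. We have not optimized that factor, and the lower bound uses one initially unoccupied state. Our extremal models are Lipschitz but not smooth. Finding the corresponding characterization for smooth models is a natural next question.

## References

- S. Agrawal, Y. Ding, A. Saberi and Y. Ye (2012). Price of correlations in stochastic optimization. *Operations Research* 60(1).
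- A. A. Bian, B. Mirzasoleiman, J. Buhmann and A. Krause (2017). Guaranteed non-convex optimization: submodular maximization over continuous domains. *AISTATS*.
- C. Fabian, K. Cui and H. Koeppl (2025). Learning mean field control on sparse graphs. arXiv:2501.17079.
- H. Gu, X. Guo, X. Wei and R. Xu (2021). Mean-field controls with Q-learning for cooperative MARL: convergence and complexity analysis. arXiv:2002.04131.
- I. Horváth and D. Keliger (2022). Accuracy criterion for mean field approximations of Markov processes on hypergraphs. arXiv:2201.02041.
- B. Karrer and M. E. J. Newman (2010). Message passing approach for general epidemic models. *Physical Review E* 82.
- D. Keliger and B. Ráth (2024). Concentration and mean field approximation results for Markov processes on large networks. arXiv:2408.16908.
- D. Lacker, L. C. Yeung and F. Zhou (2024). Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation. arXiv:2409.08882.
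- S. Mekkaoui and H. Pham (2026). Non-exchangeable mean field Markov decision processes with common noise: from Bellman equation to quantitative propagation of chaos. arXiv:2603.00009.
- W. U. Mondal, V. Aggarwal and S. V. Ukkusuri (2022a). Can mean field control (MFC) approximate cooperative multi agent reinforcement learning (MARL) with non-uniform interaction? *UAI*, PMLR 180:1371–1380. arXiv:2203.00035.
- W. U. Mondal, M. Agarwal, V. Aggarwal and S. V. Ukkusuri (2022b). On the approximation of cooperative heterogeneous multi-agent reinforcement learning (MARL) using mean field control (MFC). *JMLR* 23(129).
- S. J. Montgomery-Smith (1990). The distribution of Rademacher sums. *Proceedings of the AMS* 109.
- M. Motte and H. Pham (2022). Quantitative propagation of chaos for mean field Markov decision process with common noise. arXiv:2207.12738.
- A. Sridhar and S. Kar (2021). Mean-field approximations for stochastic population processes with heterogeneous interactions. arXiv:2101.09644.
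- A.-S. Sznitman (1991). Topics in propagation of chaos. *Lecture Notes in Mathematics* 1464.
- B. Yardim, A. Goldman and N. He (2024). When is mean-field reinforcement learning tractable and relevant? *AAMAS*. arXiv:2402.05757.

## Appendix A. Proofs of Corollaries 1 and 2

Since $p\oplus q\le p+q$ and $\langle Wz\rangle=\langle z\rangle$, we have $\langle F(z)\rangle\le1\wedge S_P\langle z\rangle$. This gives the upper bound in (2). The term $t=0$ gives $\Phi\ge\langle\varepsilon\rangle$.

For the other lower bound, let $\phi(x)=x/(1+x)$. The inequality $(1-s)_+\le1/(1+s)$ implies

$$\phi(x)\oplus\frac{y}{1+x}\ge\phi(x+y)\qquad(x,y\ge0).$$

Identify scalars with constant vectors, and put $x'=(1+L_Q)x$. Then $H_Q(\phi(x))\ge\phi(x')$, and

$$F(\phi(x))\ge\phi(x')\oplus\frac{L_P(x+x')}{1+x'}\ge\phi(S_Px).$$

Take $x=\min_i\varepsilon(i)$. Since $F$ is monotone, $F^t(\varepsilon)\ge\phi(S_P^tx)\ge\frac12(1\wedge S_P^tx)$. This proves (2).

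In the regular case, $\sigma_k^W$ is the minimum of $(s+\sqrt{k(K-s)})/K$ over $s\in\{0,\dots,K\}$. By concavity in $s$, it equals $1\wedge\sqrt{k/K}$. This gives the formula for $\Delta$ and shows that $\varepsilon\equiv e$. If $T$ is the first nonnegative integer with $S_P^Te\ge1$, then

$$\psi(e)=e\sum_{t<T}(\gamma S_P)^t+\frac{\gamma^T}{1-\gamma},\qquad 1\le S_P^Te<S_P.$$

Summing the geometric series gives (3).

For Corollary 2, note that $\psi(e)\to0$ as $e\to0$, by dominated convergence. By (1), both $\langle\varepsilon\rangle$ and $\Delta$ are within fixed factors of $\langle b^W+\rho^W\rangle$. Theorem 1 and (2) show that each error vanishes exactly when this average does. Finally, $\langle\rho^W\rangle^2\le\frac1N\sum_{i,j}W(i,j)^2\le\langle\rho^W\rangle$. ∎

## Appendix B. Proof of Theorem 1

We use four lemmas, which are proved in Appendices C–F.

### B.1 Diminishing Returns

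Let $\mathcal D$ be the class of continuous nondecreasing functions $G:[0,\infty)^n\to[0,\infty)$, for any $n$, such that $G(0)=0$ and $z\mapsto G(z+h)-G(z)$ is nonincreasing for every vector $h\ge0$. A vector-valued map belongs to $\mathcal D$ if all its coordinates do.

**Lemma 1.** *The class $\mathcal D$ contains $\oplus$ and the nonnegative linear maps, and is closed under composition. In particular, it contains $H_Q$, $H_P$ and $F$. For $G\in\mathcal D$ and a bounded nonnegative random vector $Z$, the following hold.*

*(a) $G(z+h)\le G(z)+G(h)$, and $G(\kappa z)\ge\kappa G(z)$ for $\kappa\in[0,1]$.*

*(b) If $Z$ has independent coordinates, then $\mathbb EG(Z)\le G(\mathbb EZ)$.*

*(c) If $\mathbb EZ\le m$, then $\mathbb EG(Z)\le2G(m)$, whatever the dependence between the coordinates.*

### B.2 Approximation Results

**Lemma 2.** *Let $Y_1,\dots,Y_N$ be independent with values in a $k$-point set, and let $\hat\mu=\sum_j\Gamma(i,j)\delta_{Y_j}$.*

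*(a) $\mathbb E[d(\hat\mu,\mathbb E\hat\mu)^2]\le\sigma_k^\Gamma(i)^2$.*

*(b) If $k\ge2$ and the $Y_j$ are uniform, then $\mathbb E(\hat\mu(x)-1/k)_+\ge\sigma_k^\Gamma(i)/(40k)$ for each point $x$.*

The *reference agents* are independent Markov chains defined by

$$\bar x_0^i=x_0^i,\qquad \bar u_t^i\sim\pi_t(\bar x_t^i,\mu_t),\qquad \bar x_{t+1}^i\sim P(\bar x_t^i,\bar u_t^i,\mu_t,\nu_t).$$

Their weighted empirical distributions are denoted by $\bar\mu_t^{i,\Gamma}$ and $\bar\nu_t^{i,\Gamma}$.

**Lemma 3.** *For $\Gamma\in\{W,V\}$ and all $i,t$,*

$$\mathbb E\,d(\bar\mu_t^{i,\Gamma},\mu_t)\le a_X^\Gamma(i),\qquad \mathbb E\,d(\bar\nu_t^{i,\Gamma},\nu_t)\le a_U^\Gamma(i).\tag{4}$$

*Moreover, the two systems can be coupled so that the indicators $J_t(i)=\mathbf 1\{(x_s^i,u_s^i)\ne(\bar x_s^i,\bar u_s^i)\text{ for some }s\le t\}$ satisfy*

$$\sum_{t\ge0}\gamma^t\,\mathbb E\langle J_t\rangle\le\frac{4\Phi}{\gamma(1-\gamma)}.$$

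For the lower bound, we split each time step into two half-steps. For a sequence of vectors $v=(v_n)_{n\ge0}$, put

$$\mathcal L_nv=\begin{cases}L_QWv_n,&n\text{ even},\\ L_PW(v_{n-1}+v_n),&n\text{ odd}.\end{cases}$$

If $z_0=\varepsilon$ and $z_{n+1}=z_n\oplus\mathcal L_nz$, then $z_{2t}=F^t(\varepsilon)$.

**Lemma 4.** *Let $\eta$ be a random vector in $[0,1]^N$ with $\mathbb E[\eta\wedge\varepsilon]\ge\theta\varepsilon$ for some $\theta\in(0,1]$. Let $\xi_n(i)$ be independent uniform variables on $(0,1)$, independent of $\eta$. Define*

$$Z_0=\mathbf 1\{\xi_0\le\eta\},\qquad Z_{n+1}=Z_n\vee\mathbf 1\{\xi_{n+1}\le\mathcal L_nZ\}.$$

*Then*

$$\sum_{t\ge0}\gamma^t\,\mathbb E\langle Z_{2t+1}\rangle\ge\frac{\theta^3(1-\gamma)^4}{4\cdot96^2}\,\Phi.$$

### B.3 Proof of Part (a)

The average over $i$ of the laws of $(\bar x_t^i,\bar u_t^i)$ is $\mu_t(x)\pi_t(x,\mu_t)(u)$. Hence the mean-field reward at time $t$ equals $\frac1N\sum_i\mathbb E\,r(\bar x_t^i,\bar u_t^i,\mu_t,\nu_t)$.

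Use the coupling of Lemma 3. Both $d(\mu_t^{i,V},\bar\mu_t^{i,V})$ and $d(\nu_t^{i,V},\bar\nu_t^{i,V})$ are at most $(VJ_t)(i)$. By Assumption 2 and (4),

$$\begin{aligned}&\mathbb E\big|r(x_t^i,u_t^i,\mu_t^{i,V},\nu_t^{i,V})-r(\bar x_t^i,\bar u_t^i,\mu_t,\nu_t)\big|\\&\qquad\le2M_R\,\mathbb EJ_t(i)+2L_R\big[2\,\mathbb E(VJ_t)(i)+a_X^V(i)+a_U^V(i)\big].\end{aligned}$$

The average of the right side over $i$ is at most $6M_R\mathbb E\langle J_t\rangle+2L_R\Delta$. Summing with weights $\gamma^t$ proves the bound on $\mathcal E$.

If $r$ is affine, put $\tilde f(x,u)=r(x,u,\delta_x,\delta_u)$, so that $|\tilde f|\le M_R$. As observed by Mondal et al. (2022a), the unit column sums of $V$ make the average reward equal to $\frac1N\sum_i\tilde f(x_t^i,u_t^i)$. The mean-field reward equals $\frac1N\sum_i\mathbb E\tilde f(\bar x_t^i,\bar u_t^i)$. Their expectations differ by at most $2M_R\mathbb E\langle J_t\rangle$, which proves the bound on $\mathcal E_{\rm aff}$. ∎

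### B.4 Proof of Part (b)

**The models.** Let $\dagger$ denote an initially unoccupied state, and also one fixed action. Let $\nu^*$ be uniform on $\mathcal U\setminus\{\dagger\}$. We define two models, indexed by $\tau\in\{0,1\}$, through a distribution $\mu^*$.

For $\tau=0$, take $\mu^*=\mu_0$.

For $\tau=1$, let $m=\lfloor(|\mathcal X|-1)/2\rfloor\ge1$, and let $\mathcal H$ consist of the $m$ states of $\mathcal X\setminus\{\dagger\}$ with the smallest $\mu_0$-mass. Take $\mu^*$ uniform on $\mathcal H$ together with one further state different from $\dagger$. Then $m+1\ge|\mathcal X|/2$, and

$$\mu_0(x)\le\frac1{|\mathcal X|-m}\le\frac1{m+1}=\mu^*(x)\qquad(x\in\mathcal H).\tag{5}$$

In both models, set

$$g(\mu)=\sum_x\big(\mu(x)-[\mu_0(x)\vee\mu^*(x)]\big)_+,\qquad h(\nu)=\sum_u\big(\nu(u)-\nu^*(u)\big)_+.$$

These functions take values in $[0,1]$. Each is a maximum, over subsets, of the mass of the subset minus a constant, so each is $1$-Lipschitz for $d$. They satisfy $g(\mu)\ge\mu(\dagger)$ and $h(\nu)\ge\nu(\dagger)$. Neither decreases when mass is moved to $\dagger$.

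With $q=1\wedge L_Qg(\mu)$ and $p=1\wedge L_P(g(\mu)+h(\nu))$, define

$$\pi(x,\mu)=\begin{cases}\delta_\dagger,&x=\dagger,\\ q\delta_\dagger+(1-q)\nu^*,&x\ne\dagger,\end{cases}\qquad P(x,u,\mu,\nu)=\begin{cases}\delta_\dagger,&u=\dagger,\\ p\delta_\dagger+(1-p)\mu^*,&u\ne\dagger.\end{cases}$$

Assumptions 1 and 3 hold. Since $g(\mu_0)=g(\mu^*)=h(\nu^*)=0$, the mean-field flow satisfies $\nu_t=\nu^*$ and $\mu_{t+1}=\mu^*$ for all $t\ge0$.

Choose $\tau$ by a fair coin. Expectations below include this choice. Given $\tau$, take independent labels $X_t^i\sim\mu^*$ for $t\ge1$ and $U_t^i\sim\nu^*$ for $t\ge0$, and put $X_0^i=x_0^i$. With further independent uniform variables $\zeta_t^i,\tilde\zeta_t^i$, realize the finite system as follows.

- Set $u_t^i=\dagger$ if $x_t^i=\dagger$ or $\zeta_t^i\le L_Qg(\mu_t^{i,W})$. Otherwise set $u_t^i=U_t^i$.
- Set $x_{t+1}^i=\dagger$ if $u_t^i=\dagger$ or $\tilde\zeta_t^i\le L_P[g(\mu_t^{i,W})+h(\nu_t^{i,W})]$. Otherwise set $x_{t+1}^i=X_{t+1}^i$.

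**The seeds.** For $\Gamma\in\{W,V\}$, let

$$A^\Gamma(i)=g\Big(\sum_j\Gamma(i,j)\delta_{X_\tau^j}\Big),\qquad B^\Gamma(i)=h\Big(\sum_j\Gamma(i,j)\delta_{U_\tau^j}\Big).$$

The actual distributions arise from these label distributions by moving mass to $\dagger$. Hence

$$g(\mu_\tau^{i,\Gamma})\ge A^\Gamma(i),\qquad h(\nu_\tau^{i,\Gamma})\ge B^\Gamma(i).\tag{6}$$

On $\{\tau=0\}$, we have $A^\Gamma=b^\Gamma$. By (5), Lemma 2(b) and (1),

$$\mathbb E[A^\Gamma\mid\tau=1]\ge\frac{m}{m+1}\cdot\frac{\sigma^\Gamma_{m+1}}{40}\ge\frac{\sigma^\Gamma_{|\mathcal X|}}{120}.$$

Similarly, $\mathbb EB^\Gamma\ge\sigma^\Gamma_{|\mathcal U|}/50$ if $|\mathcal U|\ge3$. If $|\mathcal U|=2$, we use $\sigma^\Gamma_{|\mathcal U|}\le\sigma^\Gamma_{|\mathcal X|}$ instead. In both cases,

$$\mathbb EA^\Gamma\ge\frac{a_X^\Gamma}{480},\qquad \mathbb E[A^\Gamma+B^\Gamma]\ge\frac{a_X^\Gamma+a_U^\Gamma}{480}.\tag{7}$$

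Since $g\le d(\cdot,\mu^*)$ and $h=d(\cdot,\nu^*)$, Lemma 2(a) also gives $\mathbb E[(A^\Gamma)^2]\le(a_X^\Gamma)^2$ and $\mathbb E[(B^\Gamma)^2]\le(a_U^\Gamma)^2$.

Now take $\Gamma=W$, omit the superscript, and put

$$T=L_QA+L_P(A+B),\qquad s=L_Qa_X+L_P(a_X+a_U),\qquad \eta=L_QA\oplus L_P(A+B).$$

Then $\varepsilon=1\wedge s$, $\mathbb ET\ge s/480$ and $\mathbb E[T^2]\le s^2$. On each coordinate with $s>0$, the inequality $x\wedge y\ge x-x^2/(4y)$ gives $\mathbb E[T\wedge240s]\ge s/960$. Therefore

$$\mathbb E[T\wedge\varepsilon]\ge\frac{\varepsilon}{240s}\,\mathbb E[T\wedge240s]\ge\frac{\varepsilon}{230400}.$$

Since $\eta\ge\frac12(1\wedge T)$, we obtain $\mathbb E[\eta\wedge\varepsilon]\ge10^{-6}\varepsilon$. This is trivial on coordinates with $s=0$.

**The epidemic.** Let $Z_0(i)$ indicate that $\zeta_\tau^i\le L_QA(i)$ or $\tilde\zeta_\tau^i\le L_P(A(i)+B(i))$. Given $\tau$ and the labels, these indicators are independent with means $\eta(i)$. The state $\dagger$ is absorbing under $\pi$, so (6) shows that $Z_0(i)=1$ implies $x_2^i=\dagger$.

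Continue $Z$ by the recursion of Lemma 4, with $\xi_{2t+1}=\zeta_{t+2}$ and $\xi_{2t+2}=\tilde\zeta_{t+2}$. These variables are independent of $(\eta,Z_0)$, so $Z$ has the law considered in that lemma. Using $g(\mu)\ge\mu(\dagger)$ and $h(\nu)\ge\nu(\dagger)$, induction gives

$$Z_{2t}(i)\le\mathbf 1\{x_{t+2}^i=\dagger\},\qquad Z_{2t+1}(i)\le\mathbf 1\{u_{t+2}^i=\dagger\}.$$

Lemma 4 now provides an absolute constant $c'>0$ such that

$$\sum_{t\ge0}\gamma^t\frac1N\sum_i\mathbb P(u_t^i=\dagger)\ge c'\gamma^2(1-\gamma)^4\Phi.\tag{8}$$

**The rewards.** The affine reward $r=-M_R\mathbf 1\{u=\dagger\}$ has $v_{\rm MF}=0$ in both models. By (8), at least one of them has $-v_{\rm MARL}\ge c'\gamma^2(1-\gamma)^4M_R\Phi$.

For the bound on $\mathcal E$, take

$$r=-\frac{M_R}2\mathbf 1\{u=\dagger\}-\frac{L_R}4\big(g(\mu)+h(\nu)\big).$$

This reward satisfies Assumption 2, and again $v_{\rm MF}=0$. By (8), together with (6) and (7) for $\Gamma=V$, the average of $-v_{\rm MARL}$ over the two models is at least

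$$\frac{c'}2\gamma^2(1-\gamma)^4M_R\Phi+\frac{\gamma L_R\Delta}{1920}.$$

One of the two models attains at least this average. ∎

## Appendix C. Proof of Lemma 1

The increment of $p\oplus q$ when $p$ increases by $h$ is $(1-q)_+\,[h\wedge(1-p)_+]$, which is nonincreasing in $(p,q)$. The same holds for an increase of $q$. A general increment is a sum of two such increments, so $\oplus\in\mathcal D$. Nonnegative linear maps clearly belong to $\mathcal D$.

For composition, let $G,H\in\mathcal D$, $z\le z'$ and $h\ge0$. Put $k=H(z+h)-H(z)$ and $k'=H(z'+h)-H(z')$. Then $0\le k'\le k$ and $H(z)\le H(z')$, so

$$G(H(z')+k')-G(H(z'))\le G(H(z)+k')-G(H(z))\le G(H(z)+k)-G(H(z)).$$

Comparing increments at $z$ and at $0$ gives subadditivity. Along any nonnegative direction, $G$ is continuous and midpoint concave, hence concave. This completes (a). Applying Jensen's inequality one coordinate at a time gives (b).

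For (c), let $\mathbf e_j$ be the coordinate vectors. Monotonicity and diminishing increments give

$$G(Z)\le G(m+Z)\le G(m)+\sum_j\big[G(m+Z(j)\mathbf e_j)-G(m)\big].$$

By Jensen's inequality, the $j$-th bracket has expectation at most $G(m+m(j)\mathbf e_j)-G(m)$. This is at most $G(m^{(j)})-G(m^{(j-1)})$, where $m^{(j)}=\sum_{l\le j}m(l)\mathbf e_l$. These differences sum to $G(m)$. ∎

## Appendix D. Proof of Lemma 2

Write $\omega_j=\Gamma(i,j)$.

(a) Fix $A\subseteq[N]$ and split $\hat\mu-\mathbb E\hat\mu$ into the terms with $j\in A$ and the rest. Half the $\ell_1$ norm of the first part is at most $\sum_{j\in A}\omega_j$. By Cauchy–Schwarz and independence, the expected squared $\ell_1$ norm of the second part is at most

$$k\sum_x\sum_{j\notin A}\omega_j^2\,\mathbb P(Y_j=x)=k\sum_{j\notin A}\omega_j^2.$$

Apply Minkowski's inequality and minimize over $A$.

(b) For a bounded nonnegative variable $Q$ that is not almost surely zero, Hölder's inequality gives

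$$\mathbb E\sqrt Q\ge\frac{(\mathbb EQ)^{3/2}}{(\mathbb E[Q^2])^{1/2}}.\tag{9}$$

For independent fair signs $s_j$, the fourth moment of $\sum_jc_js_j$ is at most $3(\sum_jc_j^2)^2$. Hence (9) gives $\mathbb E|\sum_jc_js_j|\ge(\sum_jc_j^2/3)^{1/2}$.

Let $S=\hat\mu(x)-1/k$, and let $S'$ be an independent copy. Then $\mathbb ES_+=\frac12\mathbb E|S|\ge\frac14\mathbb E|S-S'|$. The difference $S-S'$ has the law of $\sum_j\omega_j\chi_js_j$, where the $\chi_j$ are independent Bernoulli variables with mean $\frac2k(1-\frac1k)\ge\frac1k$. It follows that

$$\mathbb ES_+\ge\frac{\mathbb E\sqrt Q}{4\sqrt3},\qquad\text{where } Q=\sum_j\omega_j^2\,\mathbf 1\{Y_j=x\}.$$

Let $A$ index the $k\wedge N$ largest weights. Put $T_1=\sum_{j\in A}\omega_j$ and $T_2=(k\sum_{j\notin A}\omega_j^2)^{1/2}$. Considering the disjoint events on which exactly one $j\in A$ has $Y_j=x$, we get

$$\mathbb E\sqrt Q\ge\frac{T_1}k\Big(1-\frac1k\Big)^{k-1}\ge\frac{T_1}{\mathrm ek}.$$

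If $T_2>T_1$, then $|A|=k$, and every weight outside $A$ is at most $T_1/k$. The part $Q'$ of $Q$ indexed by $j\notin A$ then satisfies

$$\mathbb EQ'=(T_2/k)^2,\qquad \operatorname{Var}Q'\le(T_1/k)^2\,\mathbb EQ'\le(\mathbb EQ')^2.$$

By (9), $\mathbb E\sqrt Q\ge T_2/(\sqrt2k)$ in this case. Thus, in all cases,

$$\mathbb E\sqrt Q\ge\frac{T_1\vee T_2}{\mathrm ek}\ge\frac{\sigma_k^\Gamma(i)}{2\mathrm ek}.$$

Since $8\sqrt3\,\mathrm e<40$, the claim follows. ∎

## Appendix E. Proof of Lemma 3

The law of $\bar x_t^j$ is $\delta_{x_0^j}Q_t$ for a stochastic matrix $Q_t$ that does not depend on $j$ and satisfies $\mu_0Q_t=\mu_t$. Hence $\mathbb E\bar\mu_t^{i,\Gamma}=\mu_0^{i,\Gamma}Q_t$, which is within distance $b^\Gamma(i)$ of $\mu_t$. Lemma 2(a) gives the first bound in (4). The same argument applies to the actions.

Couple each draw of an agent maximally with the corresponding draw of its reference agent, conditionally independently over $i$. Each system retains its own law. Let $I_t(i)$ indicate a disagreement up to and including the state at time $t$. Then $I_0=0$ and $I_t\le J_t\le I_{t+1}$.

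Put $A_t(i)=d(\bar\mu_t^{i,W},\mu_t)$ and $B_t(i)=d(\bar\nu_t^{i,W},\nu_t)$. The triangle inequality gives

$$d(\mu_t^{i,W},\mu_t)\le(WI_t+A_t)(i),\qquad d(\nu_t^{i,W},\nu_t)\le(WJ_t+B_t)(i).$$

Let $Y_t=1\wedge L_QA_t$ and $Y_t'=1\wedge L_P(A_t+B_t)$. By (4), both have expectation at most $\varepsilon$.

Given the joint history through the states at time $t$, the coordinates of $J_t$ are independent. By Assumption 3, their means are at most

$$I_t\oplus L_Q(WI_t+A_t)\le H_Q(I_t)+Y_t.$$

Likewise, given the history through the actions at time $t$, the coordinates of $I_{t+1}$ are independent, with means at most $H_P(I_t,J_t)+Y_t'$.

Let $G\in\mathcal D$. Parts (b), (a) and (c) of Lemma 1, in that order, give

$$\mathbb EG(I_{t+1})\le\mathbb EG(H_P(I_t,J_t))+2G(\varepsilon).$$

Applying the same three steps to $G\circ H_P\in\mathcal D$ gives

$$\mathbb EG(H_P(I_t,J_t))\le\mathbb EG(F(I_t))+2G(H_P(0,\varepsilon)).$$

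Both $\varepsilon$ and $H_P(0,\varepsilon)$ are at most $F(\varepsilon)$. Taking $G=G_k:=\langle F^k(\cdot)\rangle$, we obtain

$$\mathbb EG_k(I_{t+1})\le\mathbb EG_{k+1}(I_t)+4G_{k+1}(\varepsilon).$$

Iterating down to $I_0=0$ yields $\mathbb E\langle J_t\rangle\le\mathbb E\langle I_{t+1}\rangle\le4\sum_{k=1}^{t+1}G_k(\varepsilon)$. Multiplying by $\gamma^t$ and summing completes the proof. ∎

## Appendix F. Proof of Lemma 4

We compare $Z$ with the deterministic recursion capped at the small level

$$\kappa=\big(\theta(1-\gamma)^2/96\big)^2.$$

Throughout, $\rho=\rho^W$.

**Step 1: The capped recursion.** Define $w_0=\kappa\wedge\varepsilon$, $m_n=\mathcal L_nw$, and

$$w_{n+1}=\kappa\wedge(w_n\oplus m_n)=\kappa\wedge\big(w_n+(1-w_n)m_n\big).$$

The sequence $w_n$ is nondecreasing. Lemma 1(a) gives $\kappa p\oplus\kappa q\ge\kappa(p\oplus q)$. Induction over the half-steps therefore gives

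$$w_{2t}\ge\kappa F^t(\varepsilon).\tag{10}$$

Write $w_{n+1}=w_n+\lambda_nm_n$, with $\lambda_n(i)=0$ if $m_n(i)=0$. Then $0\le\lambda_n\le1-w_n$. We also have

$$(L_P+L_Q)\,\lambda_n\,\rho\le w_0.\tag{11}$$

Indeed, if $\varepsilon(i)\ge\kappa$, then $w_n(i)$ is constant and $\lambda_n(i)=0$. Otherwise $\varepsilon(i)<1$, and (1) gives $(L_P+L_Q)\rho(i)\le\varepsilon(i)=w_0(i)$.

**Step 2: Propagation of losses.** Suppose that $v_0=0$ and

$$v_{n+1}=v_n+\lambda_n\mathcal L_nv+f_nw_{j_n},$$

with scalars $f_n\ge0$ and indices $0\le j_n\le n$. We claim that

$$v_n\le\sum_{k<n}f_k\,w_{n-k+j_k}.\tag{12}$$

By linearity, it suffices to treat $f_k=1$ for a single $k$, with all other coefficients zero. Write $j=j_k$, and let $s$ be the even number in $\{k-j,\,k-j+1\}$. With the convention $w_{-1}=0$, we show that $v_n\le w_{n-s}$ for all $n\ge k$.

This holds for $v_k=0$ and $v_{k+1}=w_j$. Suppose that it holds up to some $n\ge k+1$. Because $s$ is even, $\mathcal L_nv\le m_{n-s}\le m_n$. Hence

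$$v_{n+1}\le w_{n-s}+\lambda_nm_{n-s}.$$

The right side is at most $w_n+\lambda_nm_n\le\kappa$. It is also at most $w_{n-s}+(1-w_{n-s})m_{n-s}$, since $\lambda_n\le1-w_n\le 1-w_{n-s}$. Thus $v_{n+1}\le w_{n+1-s}$. Finally, $w_{n-s}\le w_{n-k+j}$, which proves (12).

**Step 3: Thinned epidemics.** Define

$$R_0=\mathbf 1\{\xi_0\le w_0\},\qquad R_{n+1}=R_n\vee\mathbf 1\Big\{\xi_{n+1}\le\frac{\lambda_nm_n}{1-w_n}\Big\}.$$

The coordinates of $R$ are independent processes, and $\mathbb ER_n=w_n$.

For $A\subseteq[N]$, define a process $C^A$ that vanishes on $A$ and, outside $A$, obeys

$$C_0^A=\mathbf 1\{\xi_0\le\eta\wedge w_0\},\qquad C_{n+1}^A=C_n^A+(1-R_n)\,\mathbf 1\Big\{\xi_{n+1}\le\frac{\lambda_n}{1-w_n}\big(m_n\wedge\mathcal L_nC^A\big)\Big\}.$$

By induction, $C_n^A\le R_n$, and $C_n^A$ decreases when $A$ grows. Since $\lambda_n\le1-w_n$, induction also gives $C_n^\emptyset\le Z_n$.

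Let $i\notin A$. On the event $\{R_n(i)=0\}$, coordinate $i$ of $C^A$ vanishes through time $n$. On this event, $C^A$ and $C^{A\cup\{i\}}$ therefore agree through time $n$. The latter process depends only on $\eta$ and on the uniform variables of agents other than $i$. It is thus independent of $(R_n(i),\xi_{n+1}(i))$. Consequently,

$$\mathbb E\big[C_{n+1}^A(i)-C_n^A(i)\big]=\lambda_n(i)\,\mathbb E\big[m_n(i)\wedge(\mathcal L_nC^{A\cup\{i\}})(i)\big].\tag{13}$$

**Step 4: The effect of deleting one agent.** Fix $i$, and let

$$D_n(j)=\max_{A\subseteq[N]}\mathbb E\big[C_n^A(j)-C_n^{A\cup\{i\}}(j)\big].$$

Clearly $D_n(i)\le w_n(i)$. For $j\ne i$, we have $D_0(j)=0$. Apply (13) at coordinate $j$ to the sets $A$ and $A\cup\{i\}$; if $j\in A$, both processes vanish there. Since $x\mapsto m_n(j)\wedge x$ is $1$-Lipschitz and the processes are ordered, we get

$$D_{n+1}(j)\le D_n(j)+\lambda_n(j)(\mathcal L_nD)(j)\qquad(j\ne i).\tag{14}$$

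Define $y_0=0$ and $y_{n+1}=y_n+\lambda_n\mathcal L_ny+2w_n(i)\,w_0$. We claim that $D_n\le y_n+w_n(i)\mathbf e_i$. This holds at $n=0$. If it holds through time $n$, then $W(j,i)\le\rho(j)$ and (11) give

$$\lambda_n\mathcal L_nD\le\lambda_n\mathcal L_ny+2w_n(i)\,w_0=y_{n+1}-y_n.\tag{15}$$

Together with (14), this proves the claim at time $n+1$. Hence (15) holds for every $n$. Applying (12) to $y$, we conclude that

$$\lambda_n(i)(\mathcal L_nD)(i)\le y_{n+1}(i)\le2\sum_{k=0}^nw_k(i)\,w_{n+1-k}(i)\le2\kappa(n+1)\,w_{\lceil n/2\rceil}(i).\tag{16}$$

In the last step, the smaller of the two indices is at most $\lceil n/2\rceil$, and the other factor is at most $\kappa$.

**Step 5: The loss in one half-step.** Let $c_n=\mathbb EC_n^\emptyset$. Fix $i$, and put $M=(\mathcal L_nC^{\{i\}})(i)$. Since $C^{\{i\}}\le R$,

$$m_n(i)\wedge M\ge M-\big((\mathcal L_nR)(i)-m_n(i)\big)_+.$$

With $D$ as in Step 4, we have $\mathbb EM\ge(\mathcal L_nc)(i)-(\mathcal L_nD)(i)$.

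Each $(WR_k)(i)$ has standard deviation at most $\sqrt\kappa\,\rho(i)$. The expected positive part of a centred variable is at most half its standard deviation. Therefore

$$\mathbb E\big((\mathcal L_nR)(i)-m_n(i)\big)_+\le(L_P+L_Q)\sqrt\kappa\,\rho(i).$$

Substitute these estimates into (13) with $A=\emptyset$, and use (11) and (16). The total loss is at most $\sqrt\kappa\,w_0+2\kappa(n+1)w_{\lceil n/2\rceil}$, so

$$c_{n+1}\ge c_n+\lambda_n\mathcal L_nc-3\sqrt\kappa\,(n+1)\,w_{\lceil n/2\rceil}.\tag{17}$$

Moreover, $c_0=\mathbb E[\eta\wedge w_0]\ge\theta w_0$, because $\eta\wedge w_0\ge(w_0/\varepsilon)(\eta\wedge\varepsilon)$ wherever $\varepsilon>0$.

**Step 6: Summing the losses.** Let $v$ solve the recursion of Step 2 with $f_n=3\sqrt\kappa(n+1)$ and $j_n=\lceil n/2\rceil$. Recall that $w_{n+1}=w_n+\lambda_n\mathcal L_nw$. By (17) and induction, $c_n+v_n\ge\theta w_n$. Thus (12) gives

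$$c_n\ge\theta w_n-3\sqrt\kappa\sum_{k<n}(k+1)\,w_{n-\lfloor k/2\rfloor}.$$

Put $\beta=\sqrt\gamma$ and $\Psi=\sum_n\beta^n\langle w_n\rangle$. The delay $\lfloor k/2\rfloor$ makes the losses summable:

$$\sum_{k\ge0}(k+1)\beta^{\lfloor k/2\rfloor}=\sum_{j\ge0}(4j+3)\beta^j\le\frac4{(1-\beta)^2}\le\frac{16}{(1-\gamma)^2}.$$

By the choice of $\kappa$ and by (10),

$$\sum_{n\ge0}\beta^n\langle c_n\rangle\ge\Big(\theta-\frac{48\sqrt\kappa}{(1-\gamma)^2}\Big)\Psi=\frac\theta2\Psi\ge\frac{\theta\kappa}2\Phi.$$

Finally, $c_n\le\mathbb EZ_n$ and $Z_{2t}\le Z_{2t+1}$. The left side is therefore at most $2\sum_t\gamma^t\,\mathbb E\langle Z_{2t+1}\rangle$. Substituting the value of $\kappa$ proves the lemma. ∎
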